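# Marginal Density Estimation at a Nearly Parametric Rate from the Acceptance Ratios of a Metropolis Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marginal posterior density is usually estimated by smoothing the draws of a Markov chain. For a twice differentiable density, the best bandwidth gives mean integrated squared error of order $n^{-4/5}$. We show that a Metropolis run can support a faster rate, with no further evaluation of the target, if its proposals and acceptance ratios are kept. For every symmetric random walk proposal we determine, up to constants, the minimax risk over targets of arbitrary dimension, and we characterize the proposals for which it is of order $n^{-1}$. For the ordinary componentwise sampler the risk is of order $n^{-1}\log n$. We find its exact constant, which does not involve the autocorrelation of the chain. For this sampler we also give an explicit estimator that has no bandwidth, is exactly unbiased, attains the rate in probability, and is asymptotically normal.

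## 1. Introduction

Kernel estimates of marginal densities are among the most common summaries of a Markov chain Monte Carlo run. Bandwidth choice for dependent data was studied by Hart and Vieu (1990) and Hall et al. (1995), and Lerasle (2011) obtained sharp oracle inequalities for projection estimators. Sköld and Roberts (2003) showed that the rejections of a Metropolis–Hastings chain inflate the leading variance term of a kernel estimator. Kim, MacEachern and Jung (2016) expressed the inflation as an integrated autocorrelation time and used it to correct the standard bandwidth selectors. These methods use only the draws, so they remain subject to the nonparametric rates for independent data.

Root-$n$ estimators are known when more than the run is available. Conditional density estimators need normalized conditional distributions (Gelfand and Smith, 1990; L'Ecuyer et al., 2022). The methods of Chen (1994) and Chib and Jeliazkov (2001) need new evaluations of the target for each point at which the density is wanted. The force estimators of molecular simulation need its gradient (Adib and Jarzynski, 2005; Rotenberg, 2020).

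A Metropolis sampler does, however, compute an acceptance ratio at every step. Ratios and rejected proposals have been used to reduce the variance of posterior means, where the rate is already parametric (Casella and Robert, 1996; Hammer and Tjelmeland, 2008; Delmas and Jourdain, 2009; Douc and Robert, 2011; Rudolf and Sprungk, 2020). They also underlie estimators of free energy differences (Bennett, 1976; Wang and Swendsen, 2002). To our knowledge, the best rate at which they allow a marginal density to be estimated has not been determined.

This paper determines that rate for every symmetric random walk proposal. The answer depends on the increment $\Delta$ only through the function
$$
\Psi(t)=E\left\{\frac{1-\cos(t\cdot\Delta)}{|\Delta|^2}\right\}.
$$
Suppose, for example, that the coordinate of interest is updated on its own, with a Gaussian increment of density $q$. For twice differentiable marginals, the minimax mean integrated squared error is then asymptotic to
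$$
\frac{J}{8\pi^2q(0)}\,\frac{\log n}{n},
$$
where $J$ bounds the Fisher information of the target in that coordinate. Randomizing the step length gives the rate $n^{-1}$, for blocks of any size. A Gaussian update of three or more coordinates at a fixed scale gives no improvement on $n^{-4/5}$.

The gain comes from the occasional short proposals, which do little to move the chain but whose acceptance ratios are finite differences of the target. Suitably weighted, the ratios estimate the characteristic function of the marginal without bias, and with variance of order $1/\{n\Psi(t)\}$ at frequency $t$. The lower bound shows that nothing else in the record of the Metropolis steps improves on the resulting rate.

Section 2 gives the setting, and Section 3 treats general proposals. Section 4 presents the estimator for componentwise samplers. Section 5 works out examples, and Section 6 discusses the scope of the results. Auxiliary results are in Appendix 1 and the proofs are in Appendix 2.

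## 2. Background

### 2.1. Basic setting

Let $p$ be a probability density on $\mathbb R^d$. Write $x=(w,z)$, where $w$ consists of the first $b$ coordinates, and let $y$ consist of the first $k\le b$ coordinates. We wish to estimate the marginal density $f$ of $y$, whose characteristic function is $\varphi(t)=\int e^{it\cdot y}f(y)\,dy$. Let $q$ be a known symmetric distribution on $\mathbb R^b$ with no atom at zero. Vectors are padded with zeros where necessary, so that $x+u$ and $t\cdot u$ are defined for $u\in\mathbb R^b$ and $t\in\mathbb R^k$.

At iteration $j$ the sampler is at $X_j=(W_j,Z_j)$. It draws $\Delta_j\sim q$ independently of the past, computes
$$
R_j=p(X_j+\Delta_j)/p(X_j),
$$
and moves to $X_j+\Delta_j$ with probability $\min(1,R_j)$. It then applies a $p$-invariant Markov kernel $Q$ to obtain $X_{j+1}$. The kernel $Q$ represents the rest of a Metropolis-within-Gibbs sweep, and is the identity for a pure random walk sampler. We assume $X_1\sim p$. The $y$-parts of $X_j$ and $X_j+\Delta_j$ are denoted by $Y_j$ and $Y_j'$.

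We write $\|\cdot\|$ for the $L^2$ norm and $\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2$. The following conditions involve constants $J>0$, $\tau\ge1$ and $M>0$, and an integer $r>k/2$.

**Condition 1.** The function $p^{1/2}$ has square-integrable weak derivatives in $w$, and the eigenvalues of the information matrix $4\int(\nabla_wp^{1/2})(\nabla_wp^{1/2})^{\top}dx$ are at most $J$.

**Condition 2.** For all $n$ and all $g\in L^2(p)$, $\ \operatorname{var}\{\sum_{j=1}^ng(X_j)\}\le\tau n\operatorname{var}\{g(X_1)\}$.

**Condition 3.** $(2\pi)^{-k}\int|t|^{2r}|\varphi(t)|^2dt\le M$.

Condition 2 bounds the integrated autocorrelation times by $\tau$. It holds for $\rho$-mixing chains, and in particular for reversible geometrically ergodic chains (Roberts and Rosenthal, 1997). When $k=1$, Condition 3 says that $\|f^{(r)}\|^2\le M$. No smoothness in $z$ is assumed.

### 2.2. Estimation from the draws alone

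Take $k=1$, and let $K$ be a symmetric probability density with variance $\mu_2$. Kim et al. (2016) choose the bandwidth of the usual kernel estimator by minimizing an estimate of
$$
\frac{\zeta\|K\|^2}{nh}+\frac{h^4}{4}\mu_2^2\|f''\|^2,
\tag{1}
$$
where $\zeta$ is an averaged integrated autocorrelation time of the kernel. For fixed $\zeta$, the minimum is of order $n^{-4/5}$. Theorem 7 includes the classical fact that no estimator based on $Y_1,\ldots,Y_n$ has a better worst-case rate when $r=2$.

## 3. Density estimation with the acceptance ratios

### 3.1. An unbiased statistic at every frequency

Put
$$
S_j=\frac{R_j-1}{R_j+1},\qquad
V_j(t)=S_j\,\frac{e^{it\cdot Y_j'}-e^{it\cdot Y_j}}{|\Delta_j|^2}.
$$

**Definition 4.** For $t\in\mathbb R^k$ and $0<h\le1$, let
$$
\Psi(t)=\int\frac{1-\cos(t\cdot u)}{|u|^2}\,q(du),\qquad
\Lambda(h)=\frac1{(2\pi)^k}\int_{|t|\le1/h}\frac{dt}{1+\Psi(t)},
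$$
and let
$$
\rho_n=\inf_{0<h\le1}\left\{h^{2r}+\frac{\Lambda(h)}n\right\}.
$$

These quantities do not depend on the target. Note that $0\le\Psi(t)\le|t|^2/2$.

**Theorem 5.** *Under Condition 1, for every $t\in\mathbb R^k$,*
$$
E\{V_j(t)\}=\Psi(t)\varphi(t),\qquad E|V_j(t)|^2\le J\Psi(t)/2 .
$$

Thus, when $\Psi(t)>0$, the statistic $V_j(t)/\Psi(t)$ is unbiased for $\varphi(t)$ and has variance at most $J/\{2\Psi(t)\}$. By comparison, the variance of $e^{it\cdot Y_j}$ tends to one at high frequencies.

The first assertion comes from detailed balance for the acceptance rule of Barker (1965), which Hammer and Tjelmeland (2008) used to construct control variates. The weight $|\Delta_j|^{-2}$ is what changes the rate. In the formal limit of infinitesimal increments, the assertion becomes the integration by parts behind force estimators.

### 3.2. The minimax rate for an arbitrary proposal

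Combining the two unbiased statistics gives
$$
\hat\varphi(t)=\frac{\sum_{j=1}^n\{e^{it\cdot Y_j}+V_j(t)\}}{n\{1+\Psi(t)\}},\qquad
\hat f_h(y)=\frac1{(2\pi)^k}\int_{|t|\le1/h}e^{-it\cdot y}\hat\varphi(t)\,dt .
\tag{2}
$$

**Theorem 6.** *Under Conditions 1–3, for all $n$ and $0<h\le1$,*
$$
\mathrm{MISE}(\hat f_h)\le\frac{2\tau(2+J)\Lambda(h)}n+Mh^{2r}.
$$

The factor $1/h$ in (1) has been replaced by $\Lambda(h)$, which can be much smaller.

For the converse we allow an estimator to use more than (2) does. The *record* of the run consists of the full vectors $X_j$ and $\Delta_j$, the acceptance decisions, and the normalized values $p(X_j)$ and $p(X_j+\Delta_j)$, for $j\le n$. For given $q$, define
$$
\mathrm{MISE}_n^*=\inf_{\hat f}\ \sup_{d,p,Q}\ \mathrm{MISE}(\hat f).
$$
The infimum is over all estimators based on the record. The supremum is over all $d\ge b$ and all $p$ and $Q$ satisfying Conditions 1–3.

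**Theorem 7.** *There are constants $0<c<C<\infty$, depending only on $k,r,M,J$ and $\tau$, such that*
$$
c\rho_n\le\mathrm{MISE}_n^*\le C\rho_n
$$
*for every $n$, $b$ and $q$. If estimators may use only $Y_1,\ldots,Y_n$, the minimax risk is of order $n^{-2r/(2r+k)}$.*

The lower bound does not rely on rough targets or slow mixing. It is proved for infinitely differentiable targets under which $z$ given $w$ is Gaussian, with $Q$ an independent draw from $p$. The proof gives the same lower bound for these targets when $Q$ is the Gibbs update of $z$.

**Corollary 8.** *For fixed $q$, $\ \mathrm{MISE}_n^*=O(n^{-1})$ if and only if*
$$
\int_{\mathbb R^k}\frac{dt}{1+\Psi(t)}<\infty .
$$

Since $\Psi(t)\le|t|^2/2$, this requires $k=1$. The function $\Psi$ is the exponent of a symmetric Lévy process, and the integral is the one in Kesten's (1969) criterion for such a process to hit points.

## 4. Suggested estimator for componentwise samplers

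### 4.1. An unbiased estimator without a bandwidth

We now suppose that the coordinate of interest is updated on its own.

**Condition 9.** We have $k=b=1$, and the increment has a bounded symmetric density $q$ with $q_0=q(0)>0$ and $q(u)-q_0=O(|u|)$ as $u\to0$.

Gaussian, uniform, Laplace and Student increments satisfy this condition. Define
$$
L(y)=\frac1{\pi^2q_0}\int\frac{q(u)-q_0}{u^2}\log\left|\frac y{y-u}\right|du\qquad(y\ne0).
$$
This function depends only on the proposal and can be tabulated once. The suggested estimator is $\tilde f=n^{-1}\sum_{j=1}^n\xi_j$, where
$$
\xi_j(y)=L(y-Y_j)+\frac1{\pi^2q_0\Delta_j^2}\,\frac{R_j-1}{R_j+1}\,\log\left|\frac{y-Y_j}{y-Y_j'}\right| .
\tag{3}
$$
It uses three numbers from each iteration and has no tuning parameter. Under Condition 1 the density $f$ has a continuous version, which we use below.

**Theorem 10.** *Under Conditions 1 and 9, $E\{\tilde f(y)\}=f(y)$ for every $y$ and $n$. If Condition 2 also holds, then $\|\tilde f-f\|^2=O_p(n^{-1}\log n)$.*

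A limit law at a single point holds under one further condition.

**Condition 11.** The density $p(y,z)$ is positive and continuously differentiable in $y$, and $\sup_y\int(\partial_y\log p)^4p\,dz<\infty$.

**Theorem 12.** *Suppose that Conditions 1, 2, 9 and 11 hold. Fix $y$ such that $J(y)=\int\{\partial_y\log p(y,z)\}^2p(y,z)\,dz$ is positive, and put $v(y)=J(y)/(4\pi^2q_0)$. Then*
$$
\left(\frac n{\log n}\right)^{1/2}\{\tilde f(y)-f(y)\}\to N\{0,v(y)\}
$$
*in distribution, and $(n\log n)^{-1}\sum_{j=1}^n\xi_j(y)^2\to v(y)$ in probability.*

Consequently, the usual confidence interval for a mean, computed as though the $\xi_j(y)$ were independent, is asymptotically valid for $f(y)$. No bias correction or undersmoothing is needed.

### 4.2. The exact minimax risk

The estimator $\tilde f$ has logarithmic spikes, and its variance can be infinite. Slight smoothing removes both. Let $K$ be an even square-integrable kernel whose Fourier transform satisfies $|\hat K(t)|\le1$ and $|1-\hat K(t)|\le C|t|^r$, and put $K_h=h^{-1}K(\cdot/h)$. The Gaussian kernel qualifies for $r\le2$, and the sinc kernel for every $r$.

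**Theorem 13.** *Under Conditions 1–3 and 9, for all $n$ and $0<h\le1$,*
$$
\mathrm{MISE}(K_h*\tilde f)\le\frac1n\left[\left\{\frac{J\log(1/h)}{2\pi^2q_0}\right\}^{1/2}+C\{\tau(1+J)\}^{1/2}\right]^2+CMh^{2r},
\tag{4}
$$
*where $C$ depends only on $q$, $K$ and $r$. Moreover, as $n\to\infty$,*
$$
\mathrm{MISE}_n^*\sim\frac J{4\pi^2r\,q_0}\,\frac{\log n}n .
\tag{5}
$$
*The estimator $K_h*\tilde f$ attains (5) with $h=an^{-1/(2r)}$, for every fixed $a>0$.*

Neither $M$ nor $\tau$ appears in (5). The roughness and the autocorrelation time, which must both be estimated in order to minimize (1), affect only lower-order terms.

Condition 1 implies Condition 3 with $r=1$ and $M=J^{3/2}$, as the proof of Theorem 10 shows. Hence $h=n^{-1/2}$ gives mean integrated squared error $O(n^{-1}\log n)$ with no knowledge of the smoothness of $f$.

## 5. Examples

Theorem 7 reduces the comparison of samplers to the growth of $\Psi$. In Table 1, Gaussian increments are spherical, and $U$ is an independent uniform variable on $(0,1)$.

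**Corollary 14.** *The minimax risk has the orders shown in Table 1.*

**Table 1.** Minimax rates for five proposals.

| Increment | Dimension of the marginal | Order of $\mathrm{MISE}_n^*$ |
|---|---|---|
| Gaussian, $b\ge3$ | $1$ | $n^{-2r/(2r+1)}$ |
| Gaussian, $b=2$ | $1$ | $(n\log n)^{-2r/(2r+1)}$ |
| One coordinate, as in Condition 9 | $1$ | $n^{-1}\log n$ |
| Gaussian multiplied by $U^2$, any $b$ | $1$ | $n^{-1}$ |
| One of $b=k$ coordinates, chosen uniformly and updated as in Condition 9 | $k\ge2$ | $n^{-2r/(2r+k-1)}$ |

Since $\Psi$ is linear in $q$, the parametric rate in the fourth row is retained if the randomized step is used with any fixed positive probability. The last row shows that a random-scan componentwise sampler removes one dimension from the usual nonparametric rate. A bivariate marginal can then be estimated at the rate that independent draws give for a univariate one.

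## 6. Discussion

Theorem 6 extends to state-dependent increment distributions $q_x$ that satisfy $q_x\ge\epsilon q$. Keep $R_j$ as the ratio of target values, and multiply $V_j(t)$ by $(dq/dq_{X_j})(\Delta_j)$. The mean in Theorem 5 is unchanged and the second moment grows by at most $1/\epsilon$, so Theorem 6 holds with $J/\epsilon$ in place of $J$.

The upper bounds depend on the dimension of the target only through the constants in the conditions. The lower bounds take a supremum over the dimension, and they concern the record defined in Section 3.2. For a smooth target of fixed low dimension, interpolating the recorded values of $p$ may do better.

We have not studied the finite-sample performance of (3). The terms involving $\tau$ in (4) are only logarithmically smaller than the leading term, so they may matter at ordinary run lengths. For the same reason, the coverage of the interval following Theorem 12 may converge slowly.

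## Appendix 1

This appendix states two standard theorems and proves three lemmas.

**Theorem 15** (van Trees inequality; Gill and Levit, 1995). *Suppose that the data have a positive likelihood that is continuously differentiable in $\theta\in[-a,a]$, with mean-zero score and Fisher information $I(\theta)$. Give $\theta$ the prior density $a^{-1}\cos^2\{\pi\theta/(2a)\}$. If $\psi$ is affine with slope $\psi'$, then every estimator $\hat\psi$ satisfies*
$$
E\{\hat\psi-\psi(\theta)\}^2\ge\frac{(\psi')^2}{E\{I(\theta)\}+\pi^2/a^2}.
$$

**Theorem 16** (Hall and Heyde, 1980, Corollary 3.1). *For each $n$, let $d_{n1},\ldots,d_{nn}$ be martingale differences for a filtration $(\mathcal F_j)$. Suppose that $\sum_jE(d_{nj}^4)\to0$ and that $\sum_jE(d_{nj}^2\mid\mathcal F_{j-1})$ converges in probability to a constant $v$. Then $\sum_jd_{nj}\to N(0,v)$ in distribution.*

**Lemma 17.** *Let $G_j=G(X_j,\Delta_j)$ be square integrable with values in a separable Hilbert space, and put $m(X_j)=E(G_j\mid X_j)$. Under Condition 2,*
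$$
\frac1nE\Big\|\sum_{j=1}^n(G_j-EG_j)\Big\|^2\le\Big[(E\|G_1\|^2)^{1/2}+\{\tau E\|m(X_1)\|^2\}^{1/2}\Big]^2\le4\tau E\|G_1\|^2 .
$$

*Proof.* The variables $G_j-m(X_j)$ are martingale differences for $\mathcal F_j=\sigma(X_1,\Delta_1,\ldots,X_j,\Delta_j,X_{j+1})$. Their sum therefore has mean squared norm at most $nE\|G_1\|^2$. Applying Condition 2 to each coordinate of $m$ bounds the mean squared norm of the centred sum of the $m(X_j)$ by $\tau nE\|m(X_1)\|^2$. The triangle inequality gives the first bound, and Jensen's inequality gives the second. $\square$

**Lemma 18.** *For $u\ne0$, let $\ell_u(y)=\log|y/(y-u)|=\ell_1(y/u)$. Then $\ell_1\in L^2\cap L^4$, the Fourier transform of $\ell_u$ is $\pi(e^{itu}-1)/|t|$, and $\|\ell_u\|^2=\pi^2|u|$. Under Condition 9, $L\in L^2$ and*
$$
\hat L(t)=1-\frac{\Psi(t)}{\pi q_0|t|}.
$$
*Furthermore, $\Psi(t)/|t|$ is bounded and tends to $\pi q_0$ as $|t|\to\infty$.*

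*Proof.* The function $\ell_1$ has two logarithmic singularities and is $O(1/|y|)$ at infinity, so it belongs to $L^2\cap L^4$. The inverse transform of $\pi(e^{itu}-1)/|t|$ is the Frullani integral
$$
\int_0^\infty\frac{\cos\{t(y-u)\}-\cos(ty)}t\,dt=\ell_u(y).
$$
The norm follows from Plancherel's theorem and $\int(1-\cos s)s^{-2}ds=\pi$.

Under Condition 9, $\int|q(u)-q_0|\,|u|^{-3/2}du<\infty$, so the integral defining $L$ converges absolutely in $L^2$. By the symmetry of $q$,
$$
\hat L(t)=\frac1{\pi q_0|t|}\int\{q_0-q(u)\}\frac{1-\cos(tu)}{u^2}\,du=1-\frac{\Psi(t)}{\pi q_0|t|}.
$$
Finally, $\Psi(t)/|t|=\int(1-\cos s)s^{-2}q(s/t)\,ds$, and dominated convergence applies. $\square$

Random rotations are a familiar way to hide directions in oracle lower bounds. We need the following version.

**Lemma 19.** *Fix an $m\times n$ matrix $T$. Let $\Gamma$ be uniformly distributed on the $D\times m$ matrices with orthonormal columns, and let $G$ be an independent $D\times n$ standard Gaussian matrix. As $D\to\infty$, the total variation distance between the laws of $\Gamma T+(I-\Gamma\Gamma^\top)G$ and $G$ tends to zero.*

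*Proof.* Both laws are invariant under left multiplication by orthogonal matrices. They therefore have the same conditional law given the $n\times n$ Gram matrix, and it suffices to compare the Gram matrices. These are distributed as $T^\top T+\Xi$ and $\tilde T^\top\tilde T+\Xi$. Here $\Xi$ is Wishart with $D-m$ degrees of freedom, and $\tilde T$ is an independent $m\times n$ standard Gaussian matrix.

By conditioning on $\tilde T$, it is enough to show that the distance between the laws of $F+\Xi$ and $\Xi$ tends to zero for each fixed positive semidefinite $F$. The ratio of their densities, evaluated at $\Xi$, is
$$
1\{\Xi-F\text{ is positive definite}\}\,\det(I-\Xi^{-1}F)^{(D-m-n-1)/2}\exp\{\operatorname{tr}(F)/2\}.
$$
Since $\Xi/D\to I$ in probability, this ratio tends to one in probability. The total variation distance is the expectation of the positive part of one minus the ratio, so it tends to zero. $\square$

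## Appendix 2

This appendix proves the results of Sections 3–5. The constants $c$ and $C$ may change from line to line.

### Proof of Theorem 5

Put $S(x,u)=\{p(x+u)-p(x)\}/\{p(x+u)+p(x)\}$, with $0/0=0$. Then $S_j=S(X_j,\Delta_j)$. The function
$$
p(x)\{1+S(x,u)\}=\frac{2p(x)p(x+u)}{p(x)+p(x+u)}
$$
is unchanged when $(x,u)$ is replaced by $(x+u,-u)$. Hence, for $X\sim p$ and bounded $g$,
$$
\sum_\pm E\big[\{1+S(X,\pm u)\}\{g(X\pm u)-g(X)\}\big]=0 .
$$
Taking $g(x)=e^{it\cdot y}$ gives
$$
\frac12\sum_\pm E\big\{S(X,\pm u)\,e^{it\cdot Y}(e^{\pm it\cdot u}-1)\big\}=\{1-\cos(t\cdot u)\}\varphi(t).
\tag{6}
$$
The same change of variables gives
$$
\frac12\sum_\pm E\{S(X,\pm u)^2\}=\frac12\int\frac{\{p(x+u)-p(x)\}^2}{p(x+u)+p(x)}\,dx\le\|p^{1/2}(\cdot+u)-p^{1/2}\|^2\le\frac{J|u|^2}4 .
\tag{7}
$$
The first inequality uses $(\alpha^{1/2}+\beta^{1/2})^2\le2(\alpha+\beta)$, and the second uses Condition 1.

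Multiply (7) by $2\{1-\cos(t\cdot u)\}/|u|^4$ and integrate against the symmetric law $q$. This gives $E|V_j(t)|^2\le J\Psi(t)/2$. In particular $V_j(t)$ is integrable, and integrating (6) against $|u|^{-2}q(du)$ gives its mean. $\square$

### Proof of Theorem 6

By Theorem 5, $\hat\varphi(t)$ is unbiased, and
$$
E|e^{it\cdot Y_1}+V_1(t)|^2\le\big[1+\{J\Psi(t)/2\}^{1/2}\big]^2\le(1+J/2)\{1+\Psi(t)\}.
$$
Lemma 17 gives $E|\hat\varphi(t)-\varphi(t)|^2\le2\tau(2+J)/[n\{1+\Psi(t)\}]$. Integrate over $|t|\le1/h$ and apply Plancherel's theorem. By Condition 3, the remaining frequencies contribute at most $Mh^{2r}$. $\square$

### Proof of Theorem 7

The upper bound follows from Theorem 6. The lower bound is proved in four steps.

*Step 1: a family of targets.* Fix $\epsilon\in(0,1/4)$ and put $\kappa^2=(1-\epsilon)J$. Let $f_0$ be the $N(0,\sigma^2I_k)$ density. Choose $\sigma$ so large that $3/\sigma^2\le\epsilon J/2$, that $e^{-\sigma^2/2}\le\epsilon$, and that $f_0$ satisfies Condition 3 with $M/4$ in place of $M$. Then choose $A\ge4\pi k^{1/2}$ so that the cube $\mathcal C=[-A,A]^k$ has $f_0$-probability at least $1-\epsilon$. The constants below depend only on $\epsilon,k,r,M$ and $J$.

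For $0<h\le1$, let $\Omega_h$ consist of the points $\omega\in(\pi/A)\mathbb Z^k$ with $1\le|\omega|\le2/h$ whose first nonzero coordinate is positive. Define
$$
g_{\omega1}(y)=\cos(\omega\cdot y)-e^{-\sigma^2|\omega|^2/2},\qquad g_{\omega2}(y)=\sin(\omega\cdot y),\qquad g=\sum_{\omega\in\Omega_h}\sum_{l=1}^2\theta_{\omega l}\,g_{\omega l}.
$$
Then $\int gf_0=0$. Give the $\theta_{\omega l}$ independent priors as in Theorem 15, on intervals $[-a_\omega,a_\omega]$ such that
$$
\sum_{\omega\in\Omega_h}a_\omega^2|\omega|^{2r}\le\delta .
\tag{8}
$$

Since $2r>k$, the Cauchy–Schwarz inequality gives $\sup|g|\le C\delta^{1/2}$. By Parseval's identity, each derivative of $g$ of order at most $r$ has squared integral at most $C\delta$ over any translate of $\mathcal C$. Summing over the translates that tile $\mathbb R^k$, and using the Gaussian decay of $f_0$ and its derivatives, we obtain
$$
\sup_u\int|\nabla g(y+u)|^2f_0(y)\,dy\le C\delta,\qquad\sum_{|\nu|=r}\|\partial^\nu(f_0g)\|^2\le C\delta .
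\tag{9}
$$

Let $\phi_\sigma$ be the $N(0,\sigma^2I_b)$ density and $\phi$ the $N(0,I_D)$ density. For $\mu>0$ and a $D\times(b+1)$ matrix $\Gamma$ with orthonormal columns, put
$$
p(w,z)=p_W(w)\,\phi\{z-\Gamma(\mu,\kappa w)\},\qquad p_W(w)=\{1+g(y)\}\phi_\sigma(w),
$$
where $(\mu,\kappa w)$ is a column vector. The marginal of $y$ is $f=f_0(1+g)$.

The score of $p$ in $w$ is the score of $p_W$ plus an independent $N(0,\kappa^2I_b)$ vector. If $\sup|g|\le\epsilon$, the eigenvalues of the information matrix are therefore at most
$$
\kappa^2+4\int|\nabla g|^2f_0+3/\sigma^2.
$$
By (9) we can fix $\delta>0$ so small that $\sup|g|\le\epsilon$ and Conditions 1 and 3 hold, for all $h$, $\mu$, $D$ and $\Gamma$.

Let $Q$ be an independent draw from $p$, so that Condition 2 holds. We also follow the case in which $Q$ is the Gibbs update of $z$.

*Step 2: reduction of the record.* Give $\Gamma$ the uniform prior, independently of $\theta$. For either choice of $Q$,
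$$
\Gamma^\top Z_j=(\mu+e_{j0},\ \kappa W_j+e_j),
$$
where $(e_{j0},e_j)$ is standard normal in $\mathbb R^{1+b}$ and independent of $W_j$, $\Delta_j$ and the earlier iterations. Direct calculation gives
$$
\log R_j=\log\frac{p_W(W_j+\Delta_j)}{p_W(W_j)}-\frac{\kappa^2|\Delta_j|^2}2+\kappa\,\Delta_j\cdot e_j .
\tag{10}
$$
Similarly, $H_j=\log\{p(X_j)/\phi(Z_j)\}-\mu^2/2$ satisfies
$$
H_j=\mu e_{j0}+\log p_W(W_j)+\kappa^2|W_j|^2/2+\kappa W_j\cdot e_j .
\tag{11}
$$

Let $\mathcal O$ consist of $W_j$, $\Delta_j$, $R_j$ and the acceptance decisions, for $j\le n$. The record is a function of $\mathcal O$, $(H_j)$ and $(Z_j)$. The joint law of $\theta$, $\mathcal O$ and $(e_{j0},e_j)_{j\le n}$ does not depend on $\mu$, $D$ or $\Gamma$. Moreover, $(e_{j0})$ is independent of $\theta$, $\mathcal O$ and $(e_j)$.

Keep $n$ fixed. By (11), given $\theta$, $\mathcal O$ and $(e_j)$, the vector $(H_j)$ is a fixed translate of a $N(0,\mu^2I_n)$ vector. Its total variation distance from $N(0,\mu^2I_n)$ tends to zero as $\mu\to\infty$. If we condition on $(e_{j0})$ as well, the matrix $(Z_1,\ldots,Z_n)$ has the form in Lemma 19. For fixed $\mu$, its distance from a standard Gaussian matrix tends to zero as $D\to\infty$.

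Now take first $\mu$ and then $D$ large, and average these conditional distances. The joint law of $\{\theta,\mathcal O,(H_j),(Z_j)\}$ becomes arbitrarily close in total variation to one under which $(H_j)$ and $(Z_j)$ are independent of $(\theta,\mathcal O)$.

The functions $\gamma\cos(\omega\cdot y)$ and $\gamma\sin(\omega\cdot y)$, with $\omega\in\Omega_h$ and $\gamma^2=2/(2A)^k$, are orthonormal on $\mathcal C$. Let $\psi_{\omega1}(\theta)$ and $\psi_{\omega2}(\theta)$ be the corresponding coefficients of $f$. By Bessel's inequality, the integrated squared error of any estimator is at least the sum of the squared errors of these finitely many coefficients.

The coefficients are bounded, so their estimates may be truncated, and the loss is then bounded. The total variation approximation therefore shows that $\mathrm{MISE}_n^*$ is at least the Bayes risk for estimating $(\psi_{\omega l})$ from $\mathcal O$ alone.

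*Step 3: the information in the reduced record.* Put $G_{\omega l}=g_{\omega l}/(1+g)$. One draw from $p_W$ has information $E\{G_{\omega l}(Y)^2\}\le8$ for $\theta_{\omega l}$. By (10), given $W_j$, $\Delta_j$ and the past, $\log R_j$ is normal with variance $\kappa^2|\Delta_j|^2$. The derivative of its mean in $\theta_{\omega l}$ is $G_{\omega l}(Y_j')-G_{\omega l}(Y_j)$. Given $R_j$, the acceptance decision carries no information.

The likelihood of $\mathcal O$ contains $n$ draws from $p_W$ for the first choice of $Q$, and one for the second. In both cases its information for $\theta_{\omega l}$ satisfies
$$
I_{\omega l}\le8n+\frac n{\kappa^2}\,E\,\frac{\{G_{\omega l}(Y_1')-G_{\omega l}(Y_1)\}^2}{|\Delta_1|^2}.
$$
We have
$$
|G_{\omega l}(y')-G_{\omega l}(y)|\le\frac{|g_{\omega l}(y')-g_{\omega l}(y)|}{1-\epsilon}+8|g(y')-g(y)|
$$
and
$$
\sum_{l=1}^2\{g_{\omega l}(y')-g_{\omega l}(y)\}^2=2\big[1-\cos\{\omega\cdot(y'-y)\}\big].
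$$
By (9), $E[\{g(Y_1')-g(Y_1)\}^2/|\Delta_1|^2]\le C$. The inequality $(\alpha+\beta)^2\le\alpha^2/(1-\epsilon)+\beta^2/\epsilon$ now gives, uniformly in $\theta$,
$$
I_{\omega1}+I_{\omega2}\le n\left\{\frac{2\Psi(\omega)}{(1-\epsilon)^4J}+C\right\}.
$$

Each $\psi_{\omega l}$ is affine in $\theta$, and
$$
\frac{\partial\psi_{\omega1}}{\partial\theta_{\omega1}}+\frac{\partial\psi_{\omega2}}{\partial\theta_{\omega2}}
=\gamma\int_{\mathcal C}f_0(y)\big\{1-e^{-\sigma^2|\omega|^2/2}\cos(\omega\cdot y)\big\}\,dy\ge\gamma(1-2\epsilon).
$$
Apply Theorem 15 to each coordinate of $\theta$ conditionally on the others, and remove the conditioning by Jensen's inequality. Combine the two terms for each $\omega$ using $\alpha_1^2/\beta_1+\alpha_2^2/\beta_2\ge(\alpha_1+\alpha_2)^2/(\beta_1+\beta_2)$. This shows that, whenever (8) holds,
$$
\mathrm{MISE}_n^*\ge\frac{2(1-2\epsilon)^2}{(2A)^k}\sum_{\omega\in\Omega_h}\left[n\left\{\frac{2\Psi(\omega)}{(1-\epsilon)^4J}+C\right\}+\frac{2\pi^2}{a_\omega^2}\right]^{-1}.
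\tag{12}
$$

*Step 4: choice of the prior.* Take $\epsilon=1/8$. The function $\Lambda$ is continuous and decreasing, with $0<\Lambda(1)\le1$. Hence some $h\in(0,1]$ satisfies $h^{2r}=\Lambda(h)/n$, and then $\rho_n\le2h^{2r}$. Put
$$
\Sigma=\sum_{\omega\in\Omega_h}\frac1{1+\Psi(\omega)}.
$$

The number $\{2\Psi(t)\}^{1/2}$ is the $L^2(q)$ norm of $(e^{it\cdot u}-1)/|u|$, so it is $1$-Lipschitz in $t$. Every $t$ with $|t|\le1/h$ is within distance $4$ of $\omega$ or $-\omega$ for some $\omega\in\Omega_h$, and then $1+\Psi(\omega)\le C\{1+\Psi(t)\}$. It follows that $\Sigma\ge c\Lambda(h)$.

Choose
$$
a_\omega^2=\frac{\delta(h/2)^{2r}}{\Sigma\,\{1+\Psi(\omega)\}},
$$
which satisfies (8). Then (12) gives
$$
\mathrm{MISE}_n^*\ge\frac{c\,\Sigma}{n+\Sigma h^{-2r}}\ge c\min(\Sigma/n,\ h^{2r})\ge c\rho_n .
$$

Finally, suppose that only $Y_1,\ldots,Y_n$ are observed. With $Q$ an independent draw, $I_{\omega l}\le8n$, so the lower bound holds with $\Psi$ replaced by zero. The proof of Theorem 6, with $V_j$ and $\Psi$ replaced by zero, gives the matching upper bound. The resulting order is $n^{-2r/(2r+k)}$. $\square$

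### Proof of Corollary 8

If the integral is finite, letting $h\to0$ shows that $n\rho_n$ is bounded. For any $h_0\in(0,1]$ we also have $n\rho_n\ge\min\{nh_0^{2r},\Lambda(h_0)\}$. If the integral is infinite, this implies $n\rho_n\to\infty$. Now apply Theorem 7. $\square$

### Proof of Theorem 10

Condition 1 and the Cauchy–Schwarz inequality show that $f$ has a weak derivative with
$$
f'(y)^2\le4f(y)\int(\partial_yp^{1/2})^2dz.
$$
Hence $\int|f'|\le J^{1/2}$. Thus $f$ has a continuous version bounded by $J^{1/2}$, and $\|f'\|^2\le J^{3/2}$.

Write $\xi_j=L(\cdot-Y_j)+\eta_j/(\pi^2q_0)$, where $\eta_j=S_j\Delta_j^{-2}\ell_{\Delta_j}(\cdot-Y_j)$. By (7) and Lemma 18,
$$
\{E(\|\eta_1\|^2\mid\Delta_1=u)\}^{1/2}\le\pi J^{1/2}|u|^{-1/2}.
\tag{13}
$$
The right side is integrable against $q$, so $E\|\xi_1\|<\infty$. Since $X_1$ and $\Delta_1$ are independent, Minkowski's integral inequality also gives, for every $\epsilon\ge0$,
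$$
E\big\|E(\eta_11\{|\Delta_1|\ge\epsilon\}\mid X_1)\big\|^2\le CJ .
\tag{14}
$$

By Lemma 18, the Fourier transform of $\xi_j$ is
$$
\left\{1-\frac{\Psi(t)}{\pi q_0|t|}\right\}e^{itY_j}+\frac{V_j(t)}{\pi q_0|t|}.
\tag{15}
$$
Its mean is $\varphi(t)$ by Theorem 5. Therefore $E\{\xi_1(y)\}=f(y)$ for almost every $y$.

Since $f$ is bounded, (7) gives $E|S(X,u)g(y-Y)|\le C|u|\,\|g\|$ for every $g\in L^2$. Translation is continuous in $L^2$, so $E\{\eta_1(y)\mid\Delta_1=u\}$ is continuous in $y$. The same inequality gives $E\{|\eta_1(y)|\mid\Delta_1=u\}\le C|u|^{-1/2}$. By dominated convergence $E\{\eta_1(y)\}$ is continuous, and $L*f$ is continuous because $L,f\in L^2$. Unbiasedness therefore holds at every $y$.

For the second assertion, let $\tilde f^\circ$ be obtained from $\tilde f$ by deleting $\eta_j$ whenever $|\Delta_j|<n^{-2}$. Then $\operatorname{pr}(\tilde f^\circ\ne\tilde f)=O(n^{-1})$. Integrating (13) over $|u|<n^{-2}$ gives $\|E\tilde f^\circ-f\|=O(n^{-1})$. Integrating its square over $|u|\ge n^{-2}$ shows that each summand of $\tilde f^\circ$ has mean squared norm $O(\log n)$. Lemma 17 then gives $\mathrm{MISE}(\tilde f^\circ)=O(n^{-1}\log n)$. $\square$

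### Proof of Theorem 12

For $a\in\{1,2,4\}$, put
$$
B_a(s,u)=|u|^{-a}\int|S\{(s,z),u\}|^a\,p(s,z)\,dz .
$$
We have $S(x,u)^4p(x)\le4^4|p(x+u)^{1/4}-p(x)^{1/4}|^4$. By Condition 11, the map $s\mapsto p(s,\cdot)^{1/4}$ is Lipschitz into $L^4(dz)$. Hence $B_4$ is bounded. Since $f$ is bounded, Hölder's inequality shows that $B_1$ and $B_2$ are bounded too.

As $(s,u)\to(y,0)$, the integrand of $B_2$, including the factor $u^{-2}$, converges pointwise to $(\partial_y\log p)^2p/4$. Its integral over any set $F$ is at most $C\{\int_Fp(s,z)\,dz\}^{1/2}$, and $p(s,\cdot)\to p(y,\cdot)$ in $L^1$. Vitali's theorem gives $B_2(s,u)\to J(y)/4$.

Let $\epsilon=n^{-1/2}$. Split $\eta_j(y)=\eta_{j1}+\eta_{j2}+\eta_{j3}$ according to the three events
$$
\{|\Delta_j|\ge\epsilon\},\qquad\{|\Delta_j|<\epsilon,\ |Y_j-y|\ge2\epsilon\},\qquad\{|\Delta_j|<\epsilon,\ |Y_j-y|<2\epsilon\}.
$$
By Lemma 18, a change of variables and dominated convergence in the inner integral,
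$$
E(\eta_{11}^2)=\int_{|u|\ge\epsilon}\frac{q(u)}{|u|}\int\ell_1(s)^2B_2(y-us,u)\,ds\,du\sim\frac{\pi^2q_0J(y)}4\log n .
\tag{16}
$$
The same change of variables, together with $|\ell_u(s)|\le2|u/s|$ for $|s|\ge2|u|$, gives
$$
E(\eta_{11}^4)\le C\int_\epsilon^\infty\frac{du}{u^3}=O(n),\qquad
E(\eta_{12}^2)\le C\epsilon\int_{2\epsilon}^\infty\frac{ds}{s^2}=O(1),
$$
and
$$
E|\eta_{13}|\le C\int_0^\epsilon\{1+\log(\epsilon/u)\}\,du=O(n^{-1/2}).
$$
Also $E\{L(y-Y_1)^2\}<\infty$.

By Lemma 17, the centred sums of $L(y-Y_j)$ and of $\eta_{j2}$ are $O_p(n^{1/2})$. By Markov's inequality, so is the centred sum of $\eta_{j3}$. All three sequences have sums of squares that are $O_p(n)$; for the third, use $\sum\eta_{j3}^2\le(\sum|\eta_{j3}|)^2$.

Let $m_n(X_j)=E(\eta_{j1}\mid X_j)$. Minkowski's inequality gives
$$
[E\{m_n(X_1)^2\}]^{1/2}\le C\int|u|^{-1/2}q(u)\,du<\infty ,
$$
uniformly in $n$. By Condition 2, the centred sum of the $m_n(X_j)$ is $O_p(n^{1/2})$.

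It remains to treat the martingale differences $\eta_{j1}-m_n(X_j)$. Their fourth moments sum to $O(n^2)=o\{(n\log n)^2\}$. Their conditional variances are functions of $X_j$, with mean asymptotic to (16) and second moment $O(n)$. By Condition 2, the sum of these conditional variances has standard deviation $O(n)=o(n\log n)$. Theorem 16 therefore applies after division by $\pi^2q_0(n\log n)^{1/2}$, with limiting variance $v(y)$. Theorem 10 identifies the centring as $f(y)$.

Finally, Lemma 17 shows that $\sum_j\eta_{j1}^2$ has standard deviation $O(n)$. Combining this with (16), the other sums of squares and the Cauchy–Schwarz inequality proves the second assertion. $\square$

### Proof of Theorem 13

The mean of $K_h*\tilde f$ is $K_h*f$. By Condition 3, its integrated squared bias is at most $CMh^{2r}$. By (15), Theorem 5 and Plancherel's theorem,
$$
(E\|K_h*\xi_1\|^2)^{1/2}\le\|L\|+\left\{\frac J{4\pi^3q_0^2}\int|\hat K(ht)|^2\,\frac{\Psi(t)}{t^2}\,dt\right\}^{1/2}.
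$$

The range $|t|\le1$ contributes at most $1$ to the integral. The range $|t|>1/h$ contributes at most $C\int_{|s|>1}|\hat K(s)|^2|s|^{-1}ds<\infty$. On the remaining range, $\Psi(t)/t^2=\pi q_0\{1-\hat L(t)\}/|t|$, and $\int_{|t|\ge1}|\hat L(t)/t|\,dt<\infty$ because $\hat L\in L^2$. The integral is therefore at most $2\pi q_0\log(1/h)+C$.

Convolution with $K_h$ is a contraction of $L^2$. By (14), the conditional mean of $K_h*\xi_1$ given $X_1$ therefore has mean squared norm at most $C(1+J)$. The first bound of Lemma 17 now gives (4). Taking $h=an^{-1/(2r)}$ gives the upper bound in (5), uniformly over the class.

For the lower bound, use (12) with $k=1$ and
$$
h^{2r}=\frac{(\log n)^2}n,\qquad a_\omega^2=\frac{\log n}{n\omega}.
$$
The left side of (8) is $O(1/\log n)$, so (8) holds for large $n$. By Lemma 18, there is an $\omega_0$ such that, for all $\omega\ge\omega_0$ and all large $n$, the square bracket in (12) is at most
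$$
\frac{2\pi q_0\,n\omega}{(1-\epsilon)^5J}.
$$
The frequencies have spacing $\pi/A$, so
$$
\sum_{\omega\in\Omega_h,\ \omega\ge\omega_0}\frac1\omega\sim\frac A\pi\log\frac1h\sim\frac{A\log n}{2\pi r}.
$$
It follows that
$$
\liminf_{n\to\infty}\frac n{\log n}\,\mathrm{MISE}_n^*\ge(1-2\epsilon)^2(1-\epsilon)^5\frac J{4\pi^2r\,q_0}.
$$
Letting $\epsilon\to0$ completes the proof. $\square$

### Proof of Corollary 14

For $b\ge2$, the average of $1-\cos(su_1)$ over the unit sphere is of order $\min(1,s^2)$. For Gaussian increments, therefore, $\Psi(t)\asymp E\min(t^2,|\Delta|^{-2})$. At large $|t|$ this is of order one if $b\ge3$, and of order $\log|t|$ if $b=2$. As $h\to0$, the corresponding orders of $\Lambda(h)$ are $h^{-1}$ and $\{h\log(1/h)\}^{-1}$.

In the third and fifth rows, Lemma 18 applied to each coordinate gives $1+\Psi(t)\asymp1+|t|$. Thus $\Lambda(h)$ is of order $\log(1/h)$ for $k=1$, and of order $h^{1-k}$ for $k\ge2$.

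In the fourth row, for $|t|\ge1$,
$$
\Psi(t)\ge ct^2\,q\{u:\ |u|\le1/|t|,\ |u_1|\ge|u|/b^{1/2}\}\ge c|t|^{3/2},
$$
so $\Lambda$ is bounded.

In each case, minimize $h^{2r}+\Lambda(h)/n$ and apply Theorem 7. $\square$
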